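# Sharp Approximation Guarantee for Low Rank Patch Matrices: The Adamyan–Arov–Krein Problem in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restoration guarantees for patch-based methods assume patch matrices of exactly low rank, whereas actual images only show decaying singular values. Since patches overlap, the truncated SVD of a patch matrix is in general not the patch matrix of any image. We determine the cost of repairing this defect. In every dimension $d$, for patch sizes proportional to the image size, each patch (multilevel Hankel) matrix lies within spectral distance $C(\log 2r)^{(d-1)/2}\sigma_{r+1}$ of a patch matrix of rank at most $Cr$. The logarithmic factor is sharp. Thus the Adamyan–Arov–Krein theorem fails for $d\ge2$ even when constant factors are allowed in both rank and error, and for images the exact loss is $\sqrt{\log r}$. In the nuclear norm and every other Schatten norm of finite order, the same approximant matches the truncated SVD up to a constant. The results also cover grouped patch matrices and Hankel operators on the polydisc.

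## 1. Introduction

Many restoration methods arrange the patches of a signal or image as the columns of matrices and then promote low rank [5, 13, 16]. Their analysis usually starts from an image whose patch matrices have exactly low rank. For real data, one observes only that the singular values decay. These properties differ because each pixel occurs in many patches, and truncating the SVD gives its copies different values.

Cai, Choi, Li and Yin [6] proved a restoration guarantee for patch-based inpainting. They lift an image $z$ to a block diagonal matrix $\mathcal G(z)$, with one block for each group of patches. Their theorem concerns images for which $\mathcal G(z)$ belongs to the set $\mathbb M_r$ of matrices of rank at most $r$. The first question they leave open is how well the set
$$\mathbb M_r\cap\operatorname{range}(\mathcal G)$$
can approximate a given image.

The distance from $\mathcal G(z)$ to $\mathbb M_r$ is an obvious lower bound. For an infinite Hankel matrix in one variable, the Adamyan–Arov–Krein (AAK) theorem [1] says that this bound is attained in the spectral norm. Patch matrices, however, are finite Hankel matrices in several variables.

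We answer the question for the patch sizes considered in [6], allowing the rank to grow by a constant factor. The lower bound is then attained up to a constant in the nuclear norm, the Frobenius norm and every Schatten norm of finite order. In the spectral norm it is attained up to $(\log 2r)^{(d-1)/2}$, and no smaller factor is possible. No positivity, incoherence or frequency separation is assumed.

### 1.1. Key observation and overview of related works

Regard an image as the linear functional $\zeta^k\mapsto z_k$ on polynomials. Approximating the image by exponentials with nodes in a set $Z$ is equivalent to bounding this functional on the polynomials that vanish on $Z$. Decay of the singular values says that the functional is small on products $wh$, where $w$ lies in a subspace of codimension $r$. This leads to a division problem, which we solve with $O(r)$ nodes and a Frobenius norm estimate.

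To reach the spectral norm, we use AAK theory in one variable and average along antidiagonals in the other $d-1$ variables. Each averaging costs $\sqrt{\log r}$. A binary image with spikes along a hyperbola shows that every method must pay this cost.

The closest earlier works are the following.

- *Finite matrices in one variable.* Kapralov et al. [17] approximate a positive semidefinite Toeplitz matrix $T$ by a Toeplitz matrix of rank $\widetilde O(r\log(1/\delta))$. Their spectral error is $\widetilde O(\sigma_{r+1})+\delta\|T\|_F$, where $\widetilde O$ hides logarithms of the size. They also give a Frobenius bound with factor $1+\varepsilon$, and ask whether its additive term can be removed. Kapralov, Musco and Sheth [18] prove exponentially decaying bounds for positive semidefinite Hankel matrices. Our bounds need neither positivity nor an additive term, but their factor is a constant rather than $1+\varepsilon$.

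- *Several variables.* Kronecker-type theorems describe Hankel operators of exactly finite rank [2, 21], and decomposition algorithms are studied in [14]. Cotlar and Sadosky [8] develop an AAK theory for the different class of big Hankel operators, replacing singular values by other quantities. We know of no published determination of the loss in the AAK theorem for multilevel Hankel matrices.

- *Tools.* Lemma 3.2 is a form of the time-varying Hankel norm approximation of Dewilde and van der Veen [10]. Lemma 3.5 is a variant of the Schatten class bounds for the averaging projection due to Peller [19] and de la Salle [20]. We also use Hörmander's Koszul complex argument [15], the change of weight of Donnelly–Fefferman [12] and Berndtsson–Charpentier [4], the sampling theorem of Dolbeault, Krieg and Ullrich [11], and the atomic decompositions of Coifman and Rochberg [7].

### 1.2. Organization and notation of paper

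Section 2 states the model and results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 lists remaining questions.

Write $[N]=\{0,\dots,N-1\}$. An image is an array $z\in\mathbb C^{[N]^d}$. For a matrix $A$ with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, the spectral, Frobenius and Schatten norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{S_p}$. We put
$$\tau_r(A)^2=\sum_{j>r}\sigma_j(A)^2,\qquad \pi_L(k)=\min\{k+1,L-k\}\quad(k\in[L]).$$
For a multi-index, $\pi_L(k)=\prod_l\pi_L(k_l)$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d$.

## 2. Model and main results

The patch matrix of $z$ with patch side $n$ is
$$\mathcal H_n(z)=(z_{i+j})_{i\in[n]^d,\ j\in[N+1-n]^d}.$$
Its columns are the patches contained in the image. For possibly overlapping groups $\Omega_1,\dots,\Omega_K$ of columns, let
$$\mathcal G(z)=\operatorname{bdiag}\big(\mathcal H_n(z)|_{\Omega_1},\dots,\mathcal H_n(z)|_{\Omega_K}\big).$$
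Let $\mathbb E_R$ be the closure of the set of sums of at most $R$ exponentials $k\mapsto c\,\zeta^k$, with $c\in\mathbb C$ and $\zeta\in\mathbb C^d$. If $z\in\mathbb E_R$, then $\operatorname{rank}\mathcal H_n(z)\le R$ and $\operatorname{rank}\mathcal G(z)\le KR$.

**Assumption 2.1.** For some $M\ge1$:

- (a) $\min\{n,N+1-n\}\ge N/M$;
- (b) every patch belongs to at least $K/M$ groups.

**Remark 2.2.** Condition (a) is the range of patch sizes in [6]. The groups there have size proportional to the number of pixels, so (b) holds on average; we require it for each patch. It is automatic for any cover by at most $M$ groups, in particular for $\mathcal G=\mathcal H_n$. Nothing is assumed about the image.

**Theorem 2.3.** *Under Assumption 2.1 there is $C=C(d,M)$ with the following property. For every image $z$ and every $r\ge1$ there is $z'\in\mathbb E_R$, with $R\le Cr/K$, such that $\mathcal G(z')\in\mathbb M_{Cr}$ and*
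$$\sigma_j\big(\mathcal G(z)-\mathcal G(z')\big)\le C\Big(1+\log_+\frac rj\Big)^{(d-1)/2}\sigma_{r+1}(\mathcal G(z))\qquad(j\ge1).\tag{2.1}$$
*The same $z'$ satisfies:*

1. $\|\mathcal G(z)-\mathcal G(z')\|\le C(\log 2r)^{(d-1)/2}\min_{L\in\mathbb M_r}\|\mathcal G(z)-L\|$;
2. $\|\mathcal G(z)-\mathcal G(z')\|_{S_p}\le Cp^{(d-1)/2}\min_{L\in\mathbb M_r}\|\mathcal G(z)-L\|_{S_p}$ *for all* $1\le p<\infty$.

**Theorem 2.4.** *Let $d,r,\kappa\ge2$, $n\ge C\kappa r$ and $N\ge2n-1$. There is an image $z$ with values in $\{0,1\}$ such that every $z'$ with $\operatorname{rank}\mathcal H_n(z')\le\kappa r$ satisfies*
$$\|\mathcal H_n(z)-\mathcal H_n(z')\|\ge c\Big(\frac{\log r}{\log\kappa}\Big)^{(d-1)/2}\sigma_{r+1}(\mathcal H_n(z))>0.$$

We note three consequences.

First, with rank $O(r)$, the optimal spectral loss has order exactly $(\log 2r)^{(d-1)/2}$. For $d\ge2$, any bounded loss requires rank at least $r^{1+c}$, where $c>0$ depends on that bound.

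Second, the case $\sigma_{r+1}=0$ shows that every image with $\mathcal G(z)\in\mathbb M_r$ lies in $\mathbb E_{Cr/K}$. The exact model therefore has $O(r/K)$ degrees of freedom, in agreement with the factor $r/K$ in the sample bound of [6].

Third, the constants do not depend on $N$, so the results pass to Hankel operators on the polydisc. Write $\Gamma(z)=(z_{i+j})_{i,j\in\mathbb N_0^d}$.

**Corollary 2.5.** *If $\Gamma(z)$ is bounded on $\ell^2(\mathbb N_0^d)$ and $r\ge1$, there is $\Gamma(z')$ of rank at most $Cr$ with*
$$\|\Gamma(z)-\Gamma(z')\|\le C(\log2r)^{(d-1)/2}\sigma_{r+1}(\Gamma(z)).$$
*The order of the logarithmic factor is optimal for every sufficiently large constant in the rank bound.*

*Proof.* Apply Theorem 2.3 to the sections $\mathcal H_n$ with $N=2n-1$. The approximants are entrywise bounded, so a subsequence converges entrywise. The bounds on rank and norm pass to the limit. Optimality follows from Section 4, which applies unchanged to $\Gamma$. ∎

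## 3. Proof of Theorem 2.3

Put $n_0=\lceil N/2\rceil$ and $\mathcal H=\mathcal H_{n_0}$. Counting the occurrences of each pixel gives
$$\|\mathcal H(z)\|_F^2=\sum_k\pi_N(k)|z_k|^2.\tag{3.1}$$

**Observation 3.1.**

1. *Change of shape.* Let $\lambda=\lceil N/\min\{n,N+1-n\}\rceil^d$. Every $\mathcal H_{n'}(z)$ can be partitioned into at most $\lambda$ blocks, each a submatrix of $\mathcal H_n(z)$. Hence
$$\sigma_{\lambda r+1}(\mathcal H_{n'}(z))\le\lambda\sigma_{r+1}(\mathcal H_n(z)),\qquad\tau_{\lambda r}(\mathcal H_{n'}(z))^2\le\lambda\tau_r(\mathcal H_n(z))^2.$$
This also holds for matrix-valued $z$.

2. *Multipliers.* Let $J$ be an interval of at most $\Lambda$ integers. Suppose $|\mu(k)|\lesssim1$ and $|\mu(k+1)-\mu(k)|\lesssim1/\Lambda$ on $J$. If $F_k$ are the coefficients of a matrix trigonometric polynomial of norm at most $1$ everywhere, then $\|(\mu(i+j)F_{i+j})_{i\in I,j\in I'}\|\lesssim1$ whenever $I+I'\subset J$.

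*Proof.* For the first statement, argue in each variable. If $n'\ge n$, split the rows into intervals of length at most $n$. Each lies in some $a+[n]\subset[n']$, and $z_{i+j}=z_{(i-a)+(j+a)}$. If $n'<n$, split the columns instead.

For the second, extend $\mu$ linearly to zero over $\Lambda$ steps on either side. Its squared $\ell^2$ norm is $O(\Lambda)$, and that of its differences is $O(1/\Lambda)$. Cauchy–Schwarz on $|\vartheta|\le1/\Lambda$ and on the complement shows that $\sum\mu(k)e^{\mathrm ik\vartheta}$ has bounded $L^1$ norm. Convolution with it gives a bounded symbol for the matrix. ∎

### 3.1. Block Hankel matrices

In this subsection $Z_0,\dots,Z_{N-1}$ are matrices of a common size. Write
$$H_c=(Z_{i+j})_{i\in[c],\,j\in[N+1-c]},\qquad H=H_{n_0}.$$
All constants are independent of the block size. The lemmas therefore apply in any one variable of a patch matrix.

**Lemma 3.2.** *If $\sigma_{r+1}(H)\le\sigma$, there is a block matrix $E=(E_{st})_{s,t\in[N]}$ with $\|E\|\le2\sigma$ whose corners*
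$$E^{(c)}=(E_{c-1-i,\,c-1+j})_{i\in[c],\,j\in[N+1-c]}$$
*satisfy $\operatorname{rank}(H_c-E^{(c)})\le2r$ for $1\le c\le N$.*

*Proof.* Let $A_{st}=Z_{t-s}$ for $s\le t$, and $A_{st}=0$ otherwise. Then $A^{(c)}=H_c$. Let $Q_c$ be the projection onto the block columns $t\ge c-1$. On vectors supported in the first $c$ block rows, consider the Hermitian form
$$4\sigma^2\|w\|^2-\|Q_cA^*w\|^2.$$
By Observation 3.1 it has at most $2r$ negative eigenvalues. Thus every maximal nonnegative subspace has codimension at most $2r$. A subspace that is nonnegative for $c$ remains so for $c+1$. We can therefore choose maximal nonnegative subspaces $W_1\subset\dots\subset W_N$. Their orthogonal projections satisfy $\|P_cAQ_c\|\le2\sigma$.

Arveson's distance formula [3] states that, for increasing projections $P_c$ and decreasing projections $Q_c$, there is $E$ with $P_cEQ_c=P_cAQ_c$ for all $c$ and $\|E\|=\max_c\|P_cAQ_c\|$. The range of the $c$th corner of $A-E$ is orthogonal to $W_c$, which gives the rank bound. ∎

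**Lemma 3.3.** *If $\|S\|\le1$ and $\operatorname{rank}(H-S)\le r$, there is a block Hankel matrix $S'$ with $\|S'\|\lesssim1$ and $\|S-S'\|_F^2\lesssim r$.*

*Proof.* Take $E$ from Lemma 3.2 with $\sigma=1$, and let $Y_k=(N-k)^{-1}\sum_sE_{s,s+k}$. On the rectangle where both are defined, $S-E^{(c)}$ has norm at most $3$ and rank at most $3r$. Its squared Frobenius norm there is at most $27r$.

For fixed $(i,j)$, the block $E^{(c)}_{ij}$ runs through the whole diagonal $t-s=i+j$ as $c$ varies. Convexity gives
$$\sum_{i+j\le2N/3}\|S_{ij}-Y_{i+j}\|_F^2\le\frac3N\cdot N\cdot27r.$$
Moreover, $(1-k/N)Y_k$ is the $k$th coefficient of $N^{-1}\sum_{s,t}E_{st}e^{\mathrm i(t-s)\vartheta}$, which has norm at most $2$.

Reversing all indices gives blocks $Y'_k$ with the corresponding properties for $k\ge N/3$. Let $\chi$ equal $1$ up to $N/3$, vanish from $2N/3$ on, and be linear in between. Define $S'$ by the sequence $\chi(k)Y_k+(1-\chi(k))Y'_k$. The Frobenius bound follows by convexity. The spectral bound follows from Observation 3.1, applied to $\chi(k)/(1-k/N)$ and its counterpart for $Y'$. ∎

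The next lemma moves weight from the rows to the columns. It is what allows the division argument to work up to the boundary of the image.

**Lemma 3.4.** *Let $0<\gamma<1$, $1\le m\le N$ and $r\ge1$. Put*
$$a_i=\pi_m(i)^{\gamma-1},\qquad b_j=\pi_{N+1-m}(j)^{1-\gamma},\qquad\widetilde H=\big(\sqrt{a_ib_j}\,Z_{i+j}\big)_{i\in[m],\,j\in[N+1-m]}.$$
*Then $\tau_{8r}(\widetilde H)^2\lesssim\frac N{\gamma m}\tau_r(H)^2$.*

*Proof.* Let $\tau=\tau_r(H)$, so that $\sigma_{2r+1}(H)\le\tau/\sqrt r$. Lemma 3.2 gives $E$ with $\|E\|\le2\tau/\sqrt r$ and $\operatorname{rank}(H_c-E^{(c)})\le4r$. Since $\tau_{6r}(E^{(c)})^2\le\tau_{2r}(H_c)^2\le2\tau^2$, we have $\|E^{(c)}\|_F^2\le26\tau^2$.

A block $E_{s,s+k}$ occurs in $k+1$ corners, once in each position $(i,j)$ with $i+j=k$. Also $\sum_{i+j=k}(i+1)^{\gamma-1}(j+1)^{1-\gamma}\le(k+1)/\gamma$. Therefore
$$\sum_c\sum_{i,j}(i+1)^{\gamma-1}(j+1)^{1-\gamma}\|E^{(c)}_{ij}\|_F^2\le\frac1\gamma\sum_c\|E^{(c)}\|_F^2\le\frac{26N\tau^2}\gamma.$$
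For some $c$ between $\lceil m/2\rceil$ and $m$, the inner sum on the left is at most $52N\tau^2/(\gamma m)$.

The first $\lceil m/2\rceil$ block rows of $H_m$ form a submatrix of this $H_c$. On them, $a_ib_j\le(i+1)^{\gamma-1}(j+1)^{1-\gamma}$. Scaling the rows and columns of $H_c-E^{(c)}$ thus approximates the upper half of $\widetilde H$ with rank $4r$ and the required error. Reverse the indices for the lower half. ∎

Let $\Pi$ replace each block of a matrix shaped like $H$ by the mean of its antidiagonal. This is the orthogonal projection onto block Hankel matrices.

**Lemma 3.5.** *For every $F$ and every integer $T\ge1$, we can write $\Pi F=F'+F''$ with*
$$\|F'\|\lesssim\sqrt T\,\|F\|,\qquad\|F'\|_F\le\|F\|_F,\qquad\|F''\|_F^2\lesssim2^{-T}\|F\|_F^2.$$

*Proof.* Give row $i$ the level $\lfloor\log_2\pi_{n_0}(i)\rfloor$ and column $j$ the level $\lfloor\log_2\pi_{N+1-n_0}(j)\rfloor$. Let $F''$ consist of the blocks of $\Pi F$ whose levels differ by more than $T$, and let $F'$ consist of the others.

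Both $\pi_{n_0}(i)$ and $\pi_{N+1-n_0}(j)$ are at most $\pi_N(i+j)$. So at most $4\cdot2^{-T}\pi_N(k)$ of the $\pi_N(k)$ equal blocks on antidiagonal $k$ belong to $F''$. This proves the Frobenius bounds.

Let $B_s$ be the submatrix of $\Pi F$ with columns of level $s$ and rows of level at most $s$. We claim that $\|B_s\|\lesssim\|F\|$. Split it into four parts according to the two halves of the row and column ranges. In each part, $i+j$ lies in an interval $J$ on which $\Lambda/4\le\pi_N\le\Lambda$, and $J$ is contained in $[\Lambda]$ or its mirror image. Here $\Lambda=2^{s+2}$ for matching halves and $\Lambda=N$ for opposite halves.

By symmetry, suppose $J\subset[\Lambda]$. The polynomial $\Lambda^{-1}\sum_{i,j<\Lambda}F_{ij}e^{\mathrm i(i+j)\vartheta}$ has norm at most $\|F\|$. For $k\in J$, its $k$th coefficient is $\pi_N(k)/\Lambda$ times the mean of antidiagonal $k$. Observation 3.1 with $\mu=\Lambda/\pi_N$ proves the claim.

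The part of $F'$ whose row level is at most its column level is a sum of submatrices of the $B_s$. These have disjoint columns, and each row occurs in at most $T+1$ of them. By Cauchy–Schwarz, their sum has norm $\lesssim\sqrt T\|F\|$. For the other part, exchange rows and columns. ∎

### 3.2. Approximation in the Frobenius norm

**Proposition 3.6.** *Let $r\ge1$, $\tau>0$ and $\tau_r(\mathcal H(z))\le\tau$. There is $z'\in\mathbb E_{Cr}$ with $\|\mathcal H(z-z')\|_F\lesssim\tau$.*

Put $q=2d+1$. We may assume $N\ge32q$, since every image belongs to $\mathbb E_{N^d}$.

*Weighted spaces of polynomials.* We work on $X=(\mathbb{CP}^1)^d$, with affine coordinates $\zeta_l$ and $x_l=|\zeta_l|^2$. Let $\mathbb P_L$ be the space of polynomials with exponents in $[L]^d$. These are the holomorphic sections of $\mathcal O(L-1,\dots,L-1)$. With $G(x)=1+x+\dots+x^N$ and Lebesgue measure $dV$, define
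$$\Psi=\sum_l\log\frac{G(x_l)}{1+x_l^N},\qquad\omega=\mathrm i\partial\bar\partial\sum_l\log G(x_l),\qquad d\nu_{L,\beta}=e^{\beta\Psi}\prod_l(1+x_l^N)^{-(L+1)/N}dV.$$
Then $\Psi$ is a smooth function on $X$ and $\omega$ is a Kähler form. The inversions $\zeta_l\mapsto1/\zeta_l$ reverse exponents and preserve these structures. It therefore suffices to check pointwise estimates on the closed unit polydisc.

For $0\le x\le1$, put $y=1/N+1-x$. For fixed $s>0$ and $L\asymp N$, comparison with an integral gives
$$\sum_{k<L}(k+1)^{s-1}x^k\asymp\sum_{k<L}\pi_L(k)^{s-1}x^k\asymp y^{-s}.\tag{3.2}$$
Hence $e^\Psi\asymp\prod y_l^{-1}$ and $|\partial\Psi/\partial\zeta_l|\lesssim y_l^{-1}$ on the polydisc. The $l$th coefficient of $\omega$ is
$$G(x_l)^{-2}\sum_{0\le i<j\le N}(j-i)^2x_l^{i+j-1}\asymp y_l^{-2}.$$
Indeed, the coefficient of $x_l^k$ in the sum is $O((k+1)^3)$, with a matching lower bound for $k<N$. Thus $|\bar\partial\Psi|_\omega\le C_0$ on $X$, for some $C_0=C_0(d)\ge1$. Set $\beta_0=1/(4C_0^2)$.

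The monomials are orthogonal in $L^2(\nu_{L,\beta})$. For $0\le\beta\le\beta_0$ and $j<N$ we have $\int_0^1x^jy^{-\beta}dx\asymp(j+1)^{\beta-1}$. Integrating inside and outside the unit disc gives
$$\|\zeta^j\|^2_{L^2(\nu_{L,\beta})}\asymp\pi_L(j)^{\beta-1}\qquad(j\in[L]^d,\ L\le N).\tag{3.3}$$

**Lemma 3.7.** *Let $N/2\le L\le N$, $0\le\beta\le\beta_0$ and $k\ge1$. For every smooth $\bar\partial$-closed $(0,k)$-form $f$ on $X$ with values in $\mathcal O(L-1,\dots,L-1)$, there is a smooth $u$ with*
$$\bar\partial u=f,\qquad\int|u|_\omega^2\,d\nu_{L,\beta}\lesssim\int|f|_\omega^2\,d\nu_{L,\beta}.$$

*Proof.* Regard $f$ as a $(d,k)$-form with values in $\mathcal O(L+1,\dots,L+1)$. Give this bundle the smooth metric $e^{-\phi}$, where
$$\phi=\frac{L+1}N\sum_l\log(1+x_l^N)+\beta_0\Psi.$$
Its curvature is at least $\beta_0\omega$. By the Bochner–Kodaira–Nakano inequality [9, Ch. VII], the $\bar\partial$-Laplacian on $(d,k)$-forms is then at least $\beta_0$. Consequently $f$ is exact, and $\|\tilde u\|_\phi\le\beta_0^{-1/2}\|\bar\partial\tilde u\|_\phi$ for smooth $(d,k-1)$-forms $\tilde u$ orthogonal to $\ker\bar\partial$.

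Put $s=(\beta_0+\beta)/2\le\beta_0$. Let $u$ be the solution of minimal norm for the metric $e^{-\phi+s\Psi}$, which is smooth by Hodge theory. Then $\tilde u=e^{s\Psi}u$ is orthogonal to $\ker\bar\partial$ for $e^{-\phi}$. Hence
$$\|\tilde u\|_\phi\le\beta_0^{-1/2}\big(\|e^{s\Psi}f\|_\phi+sC_0\|\tilde u\|_\phi\big)\le\beta_0^{-1/2}\|e^{s\Psi}f\|_\phi+\tfrac12\|\tilde u\|_\phi.$$
Since $e^{-\phi+2s\Psi}dV=d\nu_{L,\beta}$, the lemma follows. ∎

Now fix $\gamma=\beta_0/q$ and $m=\lfloor N/(4q)\rfloor+1$. For $0\le j\le q$, put
$$L_j=N-j(m-1)\ge3N/4,\qquad\nu_j=\nu_{L_j,\,j\gamma},$$
and give $\mathbb P_{L_j}$ the norm of $L^2(\nu_j)$. Let $a_i,b_j$ be the weights of Lemma 3.4, now with multi-indices. Define
$$\mathbb V=\mathbb C^{[m]^d},\qquad v(\zeta)=(\sqrt{a_i}\,\zeta^i)_{i\in[m]^d}\in\mathbb V.$$
By (3.2), $|v|^2\asymp\prod y_l^{-\gamma}$ on the polydisc. Cauchy's estimate on discs of radius $y_l/8$ gives $|\partial v|_\omega\lesssim|v|$ there.

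Let $\mathcal K_j(\zeta)$ be the squared norm of evaluation at $\zeta$ on $\mathbb P_{L_j}$. By (3.2) and (3.3), $\mathcal K_j\asymp\prod y_l^{j\gamma-2}$ on the polydisc. Thus, everywhere,
$$d\nu_j\asymp|v|^{2j}d\nu_0,\qquad|v|^{2j}\mathcal K_j\asymp\mathcal K_0.\tag{3.4}$$

In the next two lemmas, $P$ is an orthogonal projection on $\mathbb V$ of rank at most $r$, and
$$B=I-(1-\varepsilon)P,\qquad w=Bv,\qquad\theta=|w|^2/|v|^2\in[\varepsilon^2,1].$$
The constants do not depend on $\varepsilon\in(0,1]$. A dot denotes the bilinear pairing.

**Lemma 3.8 (Division).** *Every $g\in\mathbb P_N$ can be written as $g=h\cdot w$, where $h\in\mathbb V\otimes\mathbb P_{L_1}$ and*
$$\int|h|^2d\nu_1\lesssim\int|g|^2\theta^{-q}d\nu_0.$$

*Proof.* Let $\mathcal A^{j,k}$ be the smooth $(0,k)$-forms with values in $\bigwedge^j\mathbb V\otimes\mathcal O(L_j-1,\dots,L_j-1)$, normed using $\omega$ and $\nu_j$. Let $\delta:\mathcal A^{j,k}\to\mathcal A^{j-1,k}$ be contraction with $w$ in the factor $\bigwedge^j\mathbb V$. It commutes with the coefficientwise operator $\bar\partial$, satisfies $\delta^2=0$, and is bounded by (3.4).

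Put $\rho=\bar w/|w|^2$, so that $\delta(\rho\wedge f)+\rho\wedge\delta f=f$. Define $f_k\in\mathcal A^{k+1,k}$ by
$$f_0=g\rho,\qquad f_{k+1}=\rho\wedge\bar\partial f_k.$$
Then $\delta f_0=g$. By induction, $\delta\bar\partial f_k=0$ and $\delta f_{k+1}=\bar\partial f_k$.

On the polydisc,
$$|\rho|=\theta^{-1/2}|v|^{-1},\qquad|\bar\partial\rho|_\omega\le2|\partial w|_\omega/|w|^2\lesssim\theta^{-1}|v|^{-1}.$$
An inversion only replaces $B$ by another contraction, so the resulting bounds for $\rho$ and $\bar\partial\rho$ hold everywhere. Since $\bar\partial^2=0$, we have $|f_k|_\omega\lesssim|g||\rho||\bar\partial\rho|_\omega^k$. Hence $\|f_k\|^2\lesssim\int|g|^2\theta^{-q}d\nu_0$ for $k\le d$.

Set $u_d=0$. For $k=d,\dots,1$, apply Lemma 3.7 to each component to solve
$$\bar\partial u_{k-1}=f_k-\delta u_k,\qquad u_{k-1}\in\mathcal A^{k+1,k-1}.$$
The first right side is closed because it has top degree. The later ones are closed because
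$$\bar\partial(f_{k-1}-\delta u_{k-1})=\delta f_k-\delta(f_k-\delta u_k)=0.$$
Thus $h=f_0-\delta u_0$ is holomorphic, satisfies $\delta h=g$, and has the stated norm. ∎

We next use the following consequence of [11, Theorem 1]. Let $J$ embed a finite-dimensional Hilbert space of functions on $D$ into $L^2(D,\mu)$. For every $R\ge1$ there are at most $cR$ points, with $c$ absolute, such that every $g$ vanishing at them satisfies
$$\|Jg\|^2\le\big(1+\tau_R(J)^2/R\big)\|g\|^2.\tag{3.5}$$

**Lemma 3.9 (Choice of nodes).** *There is $Z\subset\mathbb C^d$, with $|Z|\lesssim r$, such that every $g\in\mathbb P_N$ vanishing on $Z$ satisfies*
$$\int|g|^2\theta^{-q}d\nu_0\lesssim\int|g|^2d\nu_0.$$

*Proof.* By (3.4), the multiplication map $F\mapsto F\cdot v^{\otimes q}$ is bounded from $\mathbb V^{\otimes q}\otimes\mathbb P_{L_q}$ to $\mathbb P_N$. We construct a bounded right inverse $\mathcal R$, first for $d=1$.

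Put $p_k=\lceil\pi_N(k)/(8q)\rceil\le m/2$. Let $J_k$ be the first $p_k$ elements of $[m]$ if $k+1\le N-k$, and the last $p_k$ otherwise. With $\mathbf e_i$ the standard basis of $\mathbb V$, define
$$\mathcal R\zeta^k=p_k^{-q}\sum_{i_1,\dots,i_q\in J_k}\frac{\mathbf e_{i_1}}{\sqrt{a_{i_1}}}\otimes\dots\otimes\frac{\mathbf e_{i_q}}{\sqrt{a_{i_q}}}\ \zeta^{k-i_1-\dots-i_q}.$$
In the first case $i_1+\dots+i_q\le(k+1)/8$. So each exponent $j$ here lies in $[L_q]$, with $\pi_{L_q}(j)\asymp p_k$. The second case is the mirror image. The images of distinct monomials are orthogonal, and (3.3) gives
$$\|\mathcal R\zeta^k\|^2\asymp p_k^{-2q}\,p_k^{(2-\gamma)q}\,p_k^{q\gamma-1}\asymp\|\zeta^k\|^2.$$
For general $d$, take the tensor product of these maps.

Define $\mathcal Tg=(\mathcal Rg)\cdot w^{\otimes q}$ on $\mathbb P_N$. Let $P_1$ denote the transpose of $P$ acting on the first factor $\mathbb V$. Telescoping $I-(B^{\mathsf T})^{\otimes q}$ and using the symmetry of the factors gives $\|I-\mathcal T\|_F\lesssim\|P_1\mathcal R\|_F$.

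The summands of $P_1\mathcal R\zeta^k$ are still orthogonal, since changing only $i_1$ changes the monomial. Therefore
$$\|P_1\mathcal R\|_F^2\lesssim\sum_iP_{ii}\prod_{l=1}^d\Big(\pi_m(i_l)^{1-\gamma}\sum_{k:\,i_l\in J_k}p_k^{\gamma-2}\Big)\lesssim\operatorname{tr}P\le r.$$
Here we used that $i_l\in J_k$ implies $p_k\ge\pi_m(i_l)$, and that $p_k$ takes each value at most $16q$ times. Thus
$$\|I-\mathcal T\|_F^2\lesssim r.\tag{3.6}$$

Let $\operatorname{ev}_\zeta$ denote evaluation at $\zeta$. By (3.4),
$$\|\operatorname{ev}_\zeta\mathcal T\|^2\le\|\mathcal R\|^2|w|^{2q}\mathcal K_q\le C_1\theta^q\mathcal K_0.$$
On the open set $D=\{C_1\theta^q<1/4\}$, this implies $\mathcal K_0\le4\|\operatorname{ev}_\zeta(I-\mathcal T)\|^2$. Let $J:\mathbb P_N\to L^2(D,\theta^{-q}\nu_0)$ be restriction. Then
$$\|J\mathcal T\|_F^2\le C_1\int_D\mathcal K_0\,d\nu_0\le4C_1\|I-\mathcal T\|_F^2\lesssim r.$$

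By (3.6), $\|\mathcal Tg\|\ge\|g\|/2$ on a subspace $V$ of codimension $O(r)$. Hence $\mathcal TV$ has codimension $O(r)$, and $\|J|_{\mathcal TV}\|_F^2\lesssim r$. So $\tau_R(J)^2\lesssim R$ for some $R\asymp r$. Now (3.5) supplies nodes that control the integral over $D$; none are needed if $D$ is empty. Outside $D$, we have $\theta^{-q}\le4C_1$. ∎

*Proof of Proposition 3.6.* Apply Lemma 3.4 in each variable in turn. This is possible because reweighting one variable preserves the Hankel structure in the others. The matrix
$$\widetilde H=(\sqrt{a_ib_j}\,z_{i+j})_{i\in[m]^d,\,j\in[L_1]^d}$$
therefore has $\tau_{8^dr}(\widetilde H)\lesssim\tau$. Let $P$ project onto its leading $8^dr$ left singular vectors, and take $\varepsilon$ so small that $\|B\widetilde H\|_F\lesssim\tau$. Take $Z$ from Lemma 3.9, with $8^dr$ in place of $r$.

Define $\ell(\zeta^k)=z_k$. If $g\in\mathbb P_N$ vanishes on $Z$, Lemmas 3.8 and 3.9 give $g=\sum_{i,j}h_{ij}w_i\zeta^j$ with $\|h\|\lesssim\|g\|$. By (3.3), $\|h\|^2\asymp\sum|h_{ij}|^2/b_j$. Hence
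$$|\ell(g)|=\Big|\sum_{i,j}h_{ij}\,b_j^{-1/2}(B\widetilde H)_{ij}\Big|\lesssim\tau\|g\|.$$

Extend this restriction of $\ell$ to $\mathbb P_N$ with the same norm, and let $e_k$ be the value of the extension at $\zeta^k$. By (3.1) and (3.3), $\|\mathcal H(e)\|_F\lesssim\tau$. The functional associated with $z-e$ annihilates every polynomial in $\mathbb P_N$ vanishing on $Z$. It is therefore a combination of evaluations at $Z$, that is, $z-e\in\mathbb E_{|Z|}$. ∎

### 3.3. Approximation in the spectral and Schatten norms

Call a matrix $A$ *$r$-tame* if, for every integer $T\ge1$,
$$A=A'+A'',\qquad\|A'\|\lesssim T^{(d-1)/2},\qquad\|A''\|_F^2\lesssim2^{-T}r.$$
This property passes to submatrices and to sums of boundedly many terms. Since $\sigma_j(A)\le\|A'\|+\|A''\|_F/\sqrt j$, it implies
$$\sigma_j(A)\lesssim\big(1+\log_+(r/j)\big)^{(d-1)/2}.\tag{3.7}$$

Let $\Pi_l$ be antidiagonal averaging in variable $l$. These are commuting orthogonal projections. Repeated use of Lemma 3.5 shows that, for $2\le l\le d$,
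$$\|F\|\lesssim1,\quad\|F\|_F^2\lesssim r\qquad\Longrightarrow\qquad\Pi_d\cdots\Pi_lF\ \text{ is $r$-tame}.\tag{3.8}$$
When $d=1$, the products over variables $2,\dots,d$ below are empty.

**Lemma 3.10.** *If $\|\mathcal H(e)\|_F^2\lesssim r$, there is $e'\in\mathbb E_{Cr}$ such that $\mathcal H(e-e')$ is $r$-tame.*

*Proof.* Reflections of the image preserve $\mathbb E_R$ and permute the rows and columns of $\mathcal H$. After cutting $e$ into $2^d$ pieces, we may thus assume that it is supported where $k_l+1\le N-k_l$ for all $l$. Extend it by zero to $\mathbb N_0^d$. Then $\|\Gamma(e)\|_F^2\lesssim r$.

We use the sampling theorem for weighted Bergman spaces [7]. A sufficiently dense, hyperbolically separated sequence $\Xi$ in the unit disc satisfies, for $s=3$ and $s=6$ and all analytic $f=\sum f_k\xi^k$,
$$\sum_{\xi\in\Xi}(1-|\xi|)^s|f(\xi)|^2\asymp\sum_k(k+1)^{1-s}|f_k|^2.\tag{3.9}$$
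Define
$$u_\xi(i)=(1-|\xi|)^{3/2}(i+1)\xi^i,\qquad\psi_\xi(k)=\tfrac16(1-|\xi|)^3(k+2)(k+3)\xi^k.$$
The mean of antidiagonal $k$ of $u_\xi u_\xi^{\mathsf T}$ is $\psi_\xi(k)$. By (3.9) with $s=3$, the matrix with columns $u_\xi$ is bounded on $\ell^2$. By (3.9) with $s=6$, the $\psi_\xi$ form a frame for the sequences with squared norm $\sum(k+1)|c_k|^2=\|\Gamma(c)\|_F^2$.

Take tensor products in variables $2,\dots,d$. We obtain one-variable sequences $c_\xi$ with
$$e=\sum_{\xi\in\Xi^{d-1}}c_\xi\otimes\psi_\xi,\qquad\sum_\xi\|\Gamma(c_\xi)\|_F^2\lesssim r.$$
Let $r_\xi$ count the singular values of $\Gamma(c_\xi)$ above $1$. Then $\sum r_\xi\lesssim r$.

The AAK theorem [1] states that a compact one-variable Hankel operator lies within distance $\sigma_{t+1}$ of a Hankel operator of rank at most $t$. It gives $c'_\xi$ with
$$\operatorname{rank}\Gamma(c'_\xi)\le r_\xi,\qquad\|\Gamma(c_\xi-c'_\xi)\|\le1.$$
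By Weyl's inequality, $\|\Gamma(c_\xi-c'_\xi)\|_F^2\le r_\xi+\|\Gamma(c_\xi)\|_F^2$.

By Kronecker's theorem, $c'_\xi$ satisfies a monic recurrence of order $r_\xi$. Perturbing its roots shows that it is a pointwise limit of sums of $r_\xi$ exponentials. Likewise, each factor of $\psi_\xi$ is a limit of sums of three. Hence $e'=\sum c'_\xi\otimes\psi_\xi$ restricts to an element of $\mathbb E_{Cr}$.

Finally, the matrix
$$F=\sum_\xi\Gamma(c_\xi-c'_\xi)\otimes u_\xi u_\xi^{\mathsf T}$$
is a block diagonal matrix multiplied on both sides by bounded matrices. Thus $\|F\|\lesssim1$ and $\|F\|_F^2\lesssim r$. Truncate $F$ to rows and columns in $[N]^d$, and average in variables $2,\dots,d$. The antidiagonals indexed by $[N]^d$ are unaffected by the truncation, so the result contains $\mathcal H(e-e')$ as a submatrix. Apply (3.8) with $2N-1$ in place of $N$. ∎

*The ungrouped case.* Suppose $r\ge1$ and $\sigma_{r+1}(\mathcal H(z))\le1$. Write $\mathcal H(z)=L+S$, with $\operatorname{rank}L\le r$ and $\|S\|\le1$. For each $l$, Lemma 3.3 gives a matrix $S_l$, Hankel in variable $l$, with
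$$\|S_l\|\lesssim1,\qquad\|S-S_l\|_F^2\lesssim r.$$
The matrix $\Pi_d\cdots\Pi_2S_1$ is Hankel in all variables, so it equals $\mathcal H(z^{(1)})$ for an image $z^{(1)}$. Since $\Pi_lS_l=S_l$,
$$\mathcal H(z^{(1)})=S_d+\sum_{l=2}^d\Pi_d\cdots\Pi_l(S_{l-1}-S_l).$$
By (3.8), this matrix is $r$-tame. The same identity gives
$$\|\mathcal H(z-z^{(1)})-L\|_F=\|S-\mathcal H(z^{(1)})\|_F\lesssim\sqrt r.$$

Proposition 3.6 now yields $z-z^{(1)}=z^{(2)}+e$, with $z^{(2)}\in\mathbb E_{Cr}$ and $\|\mathcal H(e)\|_F^2\lesssim r$. Take $e'$ from Lemma 3.10 and set $z'=z^{(2)}+e'$. Then
$$z'\in\mathbb E_{Cr},\qquad\mathcal H(z-z')=\mathcal H(z^{(1)})+\mathcal H(e-e')\ \text{ is $r$-tame}.\tag{3.10}$$
If $\sigma_{r+1}(\mathcal H(z))=0$, apply this to arbitrarily large multiples of $z$. Since $\mathbb E_{Cr}$ is a closed cone, $z$ itself belongs to it.

*Groups.* From now on, constants may also depend on $M$. Put $\sigma=\sigma_{r+1}(\mathcal G(z))$. Let $D_t$ be the coordinate projection onto $\Omega_t$. Let $Q_t\preceq D_t$ project onto the right singular vectors of $\mathcal H_n(z)|_{\Omega_t}$ with singular values above $\sigma$. Then $\sum_t\operatorname{tr}Q_t\le r$.

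The matrix $A=\sum_t(D_t-Q_t)$ is positive semidefinite and satisfies
$$A\succeq\frac KMI-\sum_tQ_t,\qquad\|\mathcal H_n(z)A\,\mathcal H_n(z)^*\|\le K\sigma^2.$$
So $A$ has at most $r'=\lfloor2Mr/K\rfloor$ eigenvalues below $K/(2M)$. Projecting onto its other eigenvectors gives
$$\sigma_{r'+1}(\mathcal H_n(z))\le\sqrt{2M}\,\sigma.$$

If $r'=0$, take $z'=0$. Otherwise use Observation 3.1 to pass from $\mathcal H_n$ to $\mathcal H$, apply (3.10) and (3.7) after scaling, and pass back. In both cases we obtain $z'\in\mathbb E_{Cr'}$ with
$$\sigma_j(\mathcal H_n(z-z'))\lesssim\big(1+\log_+(r'/j)\big)^{(d-1)/2}\sigma.$$
Since $\sigma_j(\mathcal G(z-z'))\le\sigma_{\lceil j/K\rceil}(\mathcal H_n(z-z'))$, this proves (2.1). Statement 1 is the case $j=1$.

*Schatten norms.* Carry out the construction with $2r$ in place of $r$; this changes only the constants in (2.1). Let $R'=\operatorname{rank}\mathcal G(z')\lesssim r$ and $a=p(d-1)/2$. Comparison with $\int_0^\infty(1+t)^ae^{-t}dt$ gives
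$$\sum_{j\le R'+r}\sigma_j(\mathcal G(z-z'))^p\le C^pp^a\,r\,\sigma_{2r+1}(\mathcal G(z))^p\le C^pp^a\sum_{j>r}\sigma_j(\mathcal G(z))^p.$$
The remaining singular values satisfy $\sigma_{R'+j}(\mathcal G(z-z'))\le\sigma_j(\mathcal G(z))$ for $j>r$. This proves statement 2 and completes the proof of Theorem 2.3. ∎

## 4. Proof of Theorem 2.4

Let $A_s=\{a\in\mathbb N_0^d:|a|=s\}$, where $|a|=a_1+\dots+a_d$. Then $|A_s|\asymp(s+1)^{d-1}$ and $|A_{s+1}|\le d|A_s|$.

Let $T$ be the least integer with $4^T\ge16d^23^{d-1}\kappa$. Let $s\ge0$ be the largest integer with
$$2d\,3^{d-1}4^{s-T}|A_s|\le r.\tag{4.1}$$
Maximality gives
$$\kappa r\le\tfrac12\,4^s|A_s|.\tag{4.2}$$
Thus $s+1\gtrsim\log r$ and $T\lesssim\log\kappa$. Also $4^{s+1}\le C\kappa r\le n$.

Define $z$ to equal $1$ at the points
$$k^a=(3\cdot4^{a_1}-1,\dots,3\cdot4^{a_d}-1),\qquad a\in A_s,$$
and $0$ elsewhere.

*Estimation of $\sigma_{r+1}$.* Call an entry $(i,j)$ with $i+j=k^a$ exceptional if $\min\{i_l,j_l\}+1\le4^{a_l-T}$ for some $l$. By (4.1), there are at most $r$ exceptional entries. They form a matrix of rank at most $r$.

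Split the other nonzero entries into $2^{d-1}$ matrices according to the set $U=\{l\le d-1:i_l\ge j_l\}$. Fix $U$ and a row $i$.

- For $l\in U$, we have $4^{a_l}\le i_l<4^{a_l+1}$, which determines $a_l$.
- For the other $l\le d-1$, we have $4^{a_l-T}<i_l+1\le3\cdot4^{a_l}$, which leaves at most $T+1$ values.
- The last coordinate $a_d$ is determined by $|a|=s$.

Hence the row sums are at most $(T+1)^{d-1-|U|}$. In the same way, the column sums are at most $(T+1)^{|U|}$. The Schur test gives
$$\sigma_{r+1}(\mathcal H_n(z))\le2^{d-1}(T+1)^{(d-1)/2}.\tag{4.3}$$

*Distance to low rank patch matrices.* Put
$$I_a=\mathbb Z^d\cap\prod_l[4^{a_l},2\cdot4^{a_l}),\qquad I=\bigcup_{a\in A_s}I_a.$$
The union is disjoint, $|I|=4^s|A_s|$, and $I+I\subset[n]^d$.

If $k\in I_a+I_b$ and $c=\max(a,b)$ coordinatewise, then $4^{c_l}\le k_l<4^{c_l+1}$. Thus $k$ determines $c$. In particular, a point $k^{a'}$ belongs to $I_a+I_b$ only when $a=b=a'$. Since $i\mapsto k^a-i$ permutes $I_a$, the submatrix $\mathcal H_n(z)|_{I\times I}$ is a permutation matrix. By (4.2), this also shows that $\sigma_{r+1}(\mathcal H_n(z))\ge1$.

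Suppose $\operatorname{rank}\mathcal H_n(z')\le\kappa r$, and put $e=z-z'$. The Eckart–Young theorem and (4.2) give
$$\|\mathcal H_n(e)|_{I\times I}\|_F^2\ge\tfrac12\,4^s|A_s|.\tag{4.4}$$

We count how often a pixel $k$ occurs in this submatrix. Let $t=|c|-s\ge0$, with $c$ determined by $k$ as above. There are at most $(t+1)^{2d-2}$ pairs $a,b\in A_s$ with $\max(a,b)=c$. Each gives at most $4^{|\min(a,b)|}=4^{s-t}$ representations $k=i+j$. So each pixel occurs $O(4^s)$ times, and
$$\|\mathcal H_n(e)|_{I\times I}\|_F^2\lesssim4^s\sum_{k\in[n]^d}|e_k|^2\le4^s\|\mathcal H_n(e)\|^2.$$
The last inequality holds because $(e_k)_{k\in[n]^d}$ is the first column of $\mathcal H_n(e)$.

Together with (4.4), this gives
$$\|\mathcal H_n(e)\|\gtrsim|A_s|^{1/2}\gtrsim(\log r)^{(d-1)/2}.$$
Comparison with (4.3) proves the theorem. ∎

## 5. Conclusion and future works

Under Assumption 2.1, the approximation power of $\mathbb M_r\cap\operatorname{range}(\mathcal G)$ is governed by the singular values of $\mathcal G(z)$. After a constant increase in rank, making overlapping patches consistent costs a constant factor in each Schatten norm of finite order. In the spectral norm, its worst-case cost has order exactly $(\log2r)^{(d-1)/2}$.

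Several questions remain. First, we do not know whether the dependence on $\kappa$ in Theorem 2.4 is sharp when $\kappa$ grows with $r$. In particular, rank $r^{1+\varepsilon}$ might always suffice for a bounded spectral loss.

Second, Theorem 2.3 is an existence result. We have not given an efficient algorithm for the nodes, nor shown that the approximant satisfies the incoherence condition of [6].

Third, our constants grow with $M$. Small patches in many small groups require a different analysis.
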